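# On the Convergence of Path-Following Iterates, and Their Limit, without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semidefinite programming, self-concordant barrier, iteration sequence, central path, analytic center, o-minimal structure

**Abbreviated title:** The limit of path-following iterates

**AMS subject classification:** 90C22, 90C25, 90C51

## Abstract

We consider the minimization of a linear function over a closed convex set with interior points, assuming that the solution set is nonempty and bounded. For every self-concordant barrier definable in an o-minimal structure, we prove that three classical primal path-following methods, run with a constant update ratio, generate convergent sequences of finite length.

When the barrier is the negative logarithm of a polynomial, as in semidefinite and hyperbolic programming, we also find the limits. The central path ends at the projection of the analytic center of a convex body lying over the solution set. The iterates end at the projection of a fixed point, which can depend on the update ratio. Neither strict complementarity nor nondegeneracy is assumed.

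## 1 Introduction and Preliminaries

Complexity bounds for interior-point methods control the objective value. When there are many solutions, they do not say whether the iterates converge or which solution is selected. Gonzaga and Tapia [7] answered both questions for the Mizuno-Todd-Ye algorithm [13] in linear programming: the iterates converge to the analytic center of the solution set. Bonnans and Gonzaga [4] carried this line of work to monotone linear complementarity problems. The proof in [7] uses strict complementarity, which makes every variable either of order one or of the order of the duality gap.

For strictly complementary semidefinite programs, Luo, Sturm and Zhang [12] showed that the central path ends at the analytic center, and they analyzed an algorithm with shrinking neighborhoods. Without strict complementarity there are intermediate orders of magnitude. Halická, de Klerk and Roos [10] proved that the path still converges, but found that it can miss the analytic center.

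This left the problem of describing the end point. The descriptions in [11, 17] use quantities that are themselves limits along the path, and [5] treats a special class of degenerate problems. The algebraic structure of the path is studied in [2, 14]. For general convex problems the central path may oscillate or diverge [3, 6]. Graña Drummond and Peterzil [8] used o-minimality to prove its convergence for analytic data.

Convergence of the path does not imply convergence of the iterates, because a neighborhood of fixed radius keeps a positive width along the solution set. The convergence theory of descent methods for tame functions [1] does not apply directly either. It bounds each step by the decrease of a fixed function, whereas motion along the solution set leaves the objective unchanged. We know of no published theorem on the convergence of iterates that covers general tame barriers, fixed neighborhoods and multiple solutions.

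We prove three results.

1. **Convergence.** For any definable self-concordant barrier, the short-step, predictor-corrector and long-step methods of Section 5, with a constant update ratio, generate sequences of finite length. The limit does not depend on the starting point (Theorem 6.1). For the long-step method this concerns the outer iterates.

2. **The end of the central path.** If the barrier is $-\ln p$ for a polynomial $p$, the end point is obtained by maximizing a weighted initial form of $p$ and projecting onto the solution set (Theorem 4.2). The construction makes no reference to the path. For a semidefinite program, the maximizer is the analytic center of a spectrahedron obtained by deleting terms from the constraint matrix (Theorem 4.3).

3. **The end of the iteration sequence.** For the same barriers $-\ln p$, the limit of the iterates is determined by a fixed point equation (Theorem 6.3). For strictly complementary semidefinite programs it is the analytic center. In general, the analytic center, the end of the path and the limit of the iterates are three different points (Example 6.4).

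Our methods are primal, and the adaptive step rule of Mizuno, Todd and Ye is not covered. Some condition on the update ratios is necessary: Example 6.4 shows that varying them within the short-step range can destroy convergence.

The idea of studying a limiting map on the boundary, and of using contraction up to a vanishing error, comes from [7, Section 6]. Weighted linear coordinates adapted to a convex set have a counterpart in several complex variables; see Yu [20].

Section 2 differentiates the Newton maps. Section 3 collects facts on definable functions and constructs a weighted scaling. Section 4 finds the end of the central path. The algorithms appear in Section 5, and their convergence is proved in Section 6.

The problem is
$$
(P)\qquad \text{minimize } c^Tx \quad\text{subject to } x\in K,
$$
where $c\neq0$ and $K\subset\mathbb R^n$ is closed and convex with nonempty interior. **Throughout, the solution set $Q$ is nonempty and bounded.** Let $g(x)$ be $c^Tx$ minus the optimal value. The sets
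$$K_\mu=\{x\in K\mid g(x)\le\mu\}$$
are compact, and $K$ contains no line.

Let $F$ be a $\nu$-self-concordant barrier for $K$ [16]. Write $H(x)=\nabla^2F(x)$ and $\|h\|_x=(h^TH(x)h)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. Thus $F$ is convex and $C^3$ on $\operatorname{int}K$, tends to infinity at the boundary, and satisfies
$$
|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad |\nabla F(x)^Th|\le\sqrt\nu\,\|h\|_x .
$$
It is standard that $H(x)\succ0$ and that $f_t(x)=tc^Tx+F(x)$ has a unique minimizer $x(t)$ for every $t>0$. This central path satisfies
$$
g(x(t))\le\nu/t,\qquad \|tc\|^*_{x(t)}\le\sqrt\nu,\qquad x'(t)=-H(x(t))^{-1}c. \tag{1}
$$

We call $F$ *log-polynomial* if $F=-\ln p$ for a polynomial $p$. The usual barriers of linear, second-order cone, semidefinite and hyperbolic programming [9] are of this kind.

By a *semidefinite program* we mean $(P)$ with $K=\{x\mid A(x)\succeq0\}$ and $p=\det A$. Here $A$ is an affine map into the symmetric $m\times m$ matrices, and $A(x)\succ0$ for some $x$. Each member of a strictly feasible primal-dual pair, if its objective is not constant, can be written in this form. We write $X\bullet Y=\operatorname{tr}XY$, and $|\cdot|$ is the Euclidean norm.

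## 2 Newton Steps

Put $\Delta_t(x)=H(x)^{-1}\nabla f_t(x)$ and $\lambda_t(x)=\|\Delta_t(x)\|_x$. The full and damped Newton maps are
$$
N_t(x)=x-\Delta_t(x),\qquad M_t(x)=x-\frac{\Delta_t(x)}{1+\lambda_t(x)} .
$$
We use the following facts from [16, Chapter 2] and [15, Chapter 5], with $\omega(\lambda)=\lambda-\ln(1+\lambda)$.

**(N1)** If $s=\|y-x\|_x<1$, then $y\in\operatorname{int}K$ and $(1-s)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-s)$. Moreover, $F(y)\le F(x)+\nabla F(x)^T(y-x)+\omega(-s)$.

**(N2)** $|D^3F(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$.

**(N3)** If $\lambda=\lambda_t(x)<1$, then $\|x-x(t)\|_x\le\lambda/(1-\lambda)$.

**(N4)** With $\lambda=\lambda_t(x)$, we have $f_t(M_t(x))\le f_t(x)-\omega(\lambda)$ and $\lambda_t(M_t(x))\le2\lambda^2$.

These facts compare a point with the central path. We shall also have to compare two points with each other.

**Lemma 2.1** *Let $y=x(t)$ and $s=\|x-y\|_y\le1/9$. Then*
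$$\|DN_t(x)h\|_y\le3.3\,s\|h\|_y,\qquad \|N_t(x)-y\|_y\le1.65\,s^2 .$$

**Proof.** Differentiation gives
$$
DN_t(x)h=H(x)^{-1}D^3F(x)[h,\Delta_t(x)]. \tag{2}
$$
By (N2), $\|DN_t(x)h\|_x\le2\lambda_t(x)\|h\|_x$. Integrating the Hessian from $y$ to $x$ and using (N1), we get $\|\nabla f_t(x)\|_y^*\le s/(1-s)$. Hence $\lambda_t(x)\le s/(1-s)^2$. Two further changes of norm give
$$\|DN_t(x)h\|_y\le 2s(1-s)^{-4}\|h\|_y\le3.3\,s\|h\|_y .$$
The second inequality follows by integration from $N_t(y)=y$. ∎

**Lemma 2.2** *Suppose that $f_t(x)-f_t(x(t))\le\Gamma$. Then the $J$-fold composition $M_t^J$ satisfies*
$$\|DM_t^J(x)h\|_{M_t^J(x)}\le2^{-J}e^{54\Gamma}\|h\|_x .$$

**Proof.** Consider one step, and drop the subscript $t$. Where $\lambda=0$ we have $DM=0$. Elsewhere,
$$D(\lambda^2)h=2\nabla f^Th-D^3F[h,\Delta,\Delta],$$
so $|D\lambda\,h|\le(1+\lambda)\|h\|_x$. Consequently
$$
DM\,h=\frac{\lambda h+H^{-1}D^3F[h,\Delta]}{1+\lambda}+\frac{(D\lambda\,h)\,\Delta}{(1+\lambda)^2}
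$$
has norm at most $4\lambda\|h\|_x/(1+\lambda)$ at $x$. By (N1), its norm at $M(x)$ is at most $4\lambda\|h\|_x$.

For $\lambda\ge1/8$ we have $\omega(\lambda)\ge\lambda^2/(2+2\lambda)\ge\lambda/18$. Also $8\lambda\le e^{3\lambda}$. Therefore $4\lambda\le\frac12e^{54\omega(\lambda)}$ for every $\lambda\ge0$. Multiply these bounds over the $J$ steps. By (N4), the values $\omega(\lambda)$ sum to at most $\Gamma$. ∎

## 3 Mathematical Tools

### 3.1 Definable Functions

"Definable" refers to a fixed o-minimal expansion of the real field. Examples are the semialgebraic sets and the structure generated by the exponential function [19]. The latter contains all log-polynomial barriers, the volumetric barrier, and the usual barriers of the exponential, power and relative entropy cones.

We need three standard facts; see [18] for the first two.

**(O1)** A set or map specified by a first-order formula in definable objects is definable. In particular, derivatives, unique minimizers and unique fixed points are definable.

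**(O2)** The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is continuous and monotone. In a definable family the number of pieces is uniformly bounded. Thus a bounded definable curve has finite total variation.

**(O3)** As $\mu\downarrow0$, a semialgebraic function is either eventually zero or equal to $a\mu^w(1+o(1))$, with $a\ne0$ and $w$ rational. This is the leading term of its Puiseux expansion.

### 3.2 Weighted Scalings

**Lemma 3.1** *Let $q_\mu$, $0<\mu\le1$, be norms on a Euclidean space. Suppose that for each $v\ne0$ there is a number $w(v)$ such that $\mu^{-w(v)}q_\mu(v)$ has a finite positive limit as $\mu\downarrow0$. Then there is an orthogonal basis $(v_i)$ such that every nonzero combination satisfies*
$$
w\Big(\sum a_iv_i\Big)=\min\{w(v_i)\mid a_i\ne0\}. \tag{3}
$$
*Any given vector that maximizes $w$ can be included in the basis.*

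**Proof.** By the triangle inequality, the sets $\{v\ne0\mid w(v)\ge a\}\cup\{0\}$ are subspaces. They form a finite chain. Choose an orthogonal basis of its smallest nonzero member, and extend it through the chain. ∎

Assume now that $K$ is semialgebraic, and place the origin at a point of $Q$. For a linear form $\ell\neq0$, (O3) defines a rational number $w(\ell)$ by
$$
\max_{x\in K_\mu}|\ell(x)|=a\,\mu^{w(\ell)}(1+o(1)),\qquad a>0. \tag{4}
$$
Since $\mu K_1\subset K_\mu\subset K_1$ for $\mu\le1$, we have $0\le w(\ell)\le1$. Also $w(g)=1$, and $w(\ell)>0$ if and only if $\ell$ vanishes on $Q$.

Take a basis of linear forms given by Lemma 3.1 as the coordinates $x_1,\dots,x_n$, with $x_n=g$. Put
$$w_i=w(x_i),\qquad W=\operatorname{diag}(w_i),\qquad s^W=\operatorname{diag}(s^{w_i}).$$
Let $\Pi=\lim_{s\downarrow0}s^W$. This projection keeps the coordinates of weight zero, and its range is the span of $Q$.

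Definition (4) concerns fixed linear forms only. The set $K_\mu$ might conceivably be much thinner in a direction that turns with $\mu$. The next lemma excludes this.

**Lemma 3.2** *As $\mu\downarrow0$, the sets $L_\mu=\mu^{-W}K_\mu$ converge in the Hausdorff metric to a compact convex set $L$ with nonempty interior. Moreover, $\Pi L=Q$, and $s^WL\subset L$ for $0<s\le1$.*

**Proof.** By (4), the sets $L_\mu$ are uniformly bounded. In each direction their support function is bounded and semialgebraic in $\mu$, so it converges. This gives the limit $L$, which contains $0$.

From $\Pi L_\mu=\Pi K_\mu$ we get $\Pi L=Q$. The inclusion $K_{s\mu}\subset K_\mu$ reads $s^WL_{s\mu}\subset L_\mu$, and so $s^WL\subset L$.

Suppose that $L$ has empty interior. The linear forms vanishing on $L$ then make up a nonzero space that is invariant under $(1/2)^W$. This space contains an eigenvector, that is, a form $\ell\ne0$ involving only coordinates of a single weight $a$. By (3), $w(\ell)=a$. However,
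$$\mu^{-a}\max_{K_\mu}|\ell|=\max_{L_\mu}|\ell|\longrightarrow0,$$
which contradicts (4). ∎

## 4 The Central Trajectory and Its End Point

In this section $F=-\ln p$ is log-polynomial. Since $p$ vanishes on the boundary of $K$, the interior of $K$ is a connected component of $\{p>0\}$. In particular, $K$ is semialgebraic.

### 4.1 The Model Problem

Given weights $w_i$, assign to the monomial $x^\beta$ the weight $\sum w_i\beta_i$. Let $\kappa$ be the least weight of a monomial of $p$. The *initial form* $\hat p$ is the sum of the terms of $p$ of weight $\kappa$. As $\mu\downarrow0$,
$$
p_\mu(y):=\mu^{-\kappa}p(\mu^Wy)\longrightarrow\hat p(y) \tag{5}
$$
coefficient by coefficient. The function $F_\mu=-\ln p_\mu$ is a $\nu$-self-concordant barrier for $\mu^{-W}K$. We write $\hat F=-\ln\hat p$ and $\hat H=\nabla^2\hat F$.

The first lemma allows a proposed limit to be verified, however the weights were found.

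**Lemma 4.1** *Take any affine coordinates in which $x_n-c^Tx$ is constant, and any weights $w_i\ge0$ with $w_n=1$. Suppose that $\hat p(\hat y)>0$, that $t^{-W}\hat y\in K$ for large $t$, and that $\hat y$ is a critical point of $y_n+\hat F(y)$ with nonsingular Hessian. Then $t^Wx(t)\to\hat y$.*

**Proof.** With $\mu=1/t$, the point $t^Wx(t)$ minimizes $y_n+F_\mu(y)$. For large $t$, the point $\hat y$ lies in the domain of this function. By (5), the gradient at $\hat y$ tends to zero and the Hessian tends to a positive definite matrix. Apply (N3). ∎

Such data always exist. From now on we use the coordinates and weights of Subsection 3.2, and we define
$$
\Omega=\bigcup_{s>0}s^W\operatorname{int}L,\qquad \Sigma=\{y\in\Omega\mid y_n=1\}.
$$
The *model problem* is to minimize $y_n$ over the closure of $\Omega$.

**Theorem 4.2** *Let $F=-\ln p$ be log-polynomial.*

(i) *The set $\Omega$ is a convex connected component of $\{\hat p>0\}$. The model problem satisfies the assumptions of Section 1, and $\hat F$ is a $\nu$-self-concordant barrier for it.*

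(ii) *The set $\Sigma$ is bounded, and $\Pi\Sigma$ is the relative interior of $Q$.*

(iii) *If $\hat y$ minimizes $y_n+\hat F(y)$ on $\Omega$, then $t^Wx(t)\to\hat y$. The central path converges to*
$$
x^*=\Pi\hat y=\Pi\Big(\operatorname*{argmax}_{y\in\Sigma}\ \hat p(y)\Big). \tag{6}
$$

**Proof.** By Lemma 3.2 the union defining $\Omega$ is increasing. Thus $\Omega$ is open, convex and invariant under every $s^W$. Also $y_n>0$ on $\Omega$. For fixed $s>0$,
$$
\mu^{-W}K\cap\{y_n\le s\}=s^WL_{s\mu}\longrightarrow s^WL .
$$
This has two consequences.

(a) Each compact subset of $\Omega$ lies in the interior of $\mu^{-W}K$ for small $\mu$.

(b) If $y_n\le s$ and $y\in\mu^{-W}K$ for all small $\mu$, then $y\in s^WL$.

Together they show that $\Omega\cap\{y_n\le s\}$ is bounded. Since $0\in L$, the model problem has a nonempty bounded solution set.

We claim that $\hat p>0$ on $\Omega$. By (a) and (5), $\hat p\ge0$ there. Given $y\in\Omega$, choose a line through $y$ on which $\hat p$ is not identically zero. On this line, $y$ is the midpoint of two points $y',y''\in\Omega$ at which $\hat p>0$. Convexity of $F_\mu$ gives $p_\mu(y)^2\ge p_\mu(y')p_\mu(y'')$. Passing to the limit proves the claim.

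Next let $y$ lie in the closure of $\Omega$, with $\hat p(y)>0$. There is an open ball around $y$ on which $p_\mu>0$ for all small $\mu$. By (a), the ball meets the interior of $\mu^{-W}K$. That interior is a component of $\{p_\mu>0\}$, so it contains the ball. By (b), the ball lies in some $s^WL$, and hence $y\in\Omega$. Therefore $\hat p$ vanishes on the boundary of $\Omega$.

Convexity and the two differential inequalities pass from $F_\mu$ to $\hat F$ by (5). This proves (i).

Every point of $\Omega$ is carried into $\Sigma$ by some $s^W$, and $\Pi s^W=\Pi$. Hence $\Pi\Sigma=\Pi\operatorname{int}L$, which is the relative interior of $\Pi L=Q$. This proves (ii).

By (i), the point $\hat y$ exists and $\hat H(\hat y)\succ0$. Lemma 4.1 gives $t^Wx(t)\to\hat y$, and so $x(t)\to\Pi\hat y$. Finally, $\hat y$ is the unique maximizer of $\hat p$ on $\Omega\cap\{y_n=\hat y_n\}$. A scaling $s^W$ carries this slice onto $\Sigma$, multiplies $\hat p$ by $s^\kappa$, and preserves $\Pi y$. This gives (6). ∎

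The model is self-similar, since $\hat F(s^Wy)=\hat F(y)-\kappa\ln s$. Thus $s^W$ preserves local norms, and the central path of the model is $t^{-W}\hat y$. Differentiating at $s=1$ and at $t=1$ gives
$$
\hat y_n=\kappa,\qquad \hat H(\hat y)^{-1}e_n=W\hat y, \tag{7}
$$
where $e_n$ is the last unit vector.

### 4.2 Semidefinite Programs

For a semidefinite program the model is again a semidefinite program. For $v\in\mathbb R^m\setminus\{0\}$, define the rational number $\alpha(v)$ by
$$\max_{x\in K_\mu}v^TA(x)v=a\,\mu^{\alpha(v)}(1+o(1)),\qquad a>0 .$$
We have $0\le\alpha(v)\le1$, because $A(\mu x)\succeq\mu A(x)$ for $\mu\le1$.

Apply Lemma 3.1 to the square roots of these maxima. Write $A$ in the resulting basis, normalized to be orthonormal. Let $\alpha_1,\dots,\alpha_m$ be the exponents of the basis vectors, and put $\Lambda=\operatorname{diag}(\alpha_i)$.

Define $\hat A$ by keeping, in each entry $A_{ij}$, only the terms of weight $(\alpha_i+\alpha_j)/2$. Constants have weight zero.

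**Theorem 4.3** *For a semidefinite program,*
$$\hat p=\det\hat A,\qquad \Omega=\{y\mid\hat A(y)\succ0\},\qquad \kappa=\sum_i\alpha_i .$$
*Thus $x^*$ is the image under $\Pi$ of the analytic center of the compact spectrahedron $\{y\mid\hat A(y)\succeq0,\ y_n=1\}$. Moreover,*
$$
t^{\Lambda/2}A(x(t))\,t^{\Lambda/2}\longrightarrow\hat A(\hat y)\succ0. \tag{8}
$$

**Proof.** On $K_\mu$ we have
$$|A_{ij}|\le(A_{ii}A_{jj})^{1/2}=O(\mu^{(\alpha_i+\alpha_j)/2}).$$
By (3), and since $0\in K_\mu$, the entry $A_{ij}$ has no term of smaller weight. Therefore
$$
\mu^{-\Lambda/2}A(\mu^Wy)\mu^{-\Lambda/2}\longrightarrow\hat A(y) \tag{9}
$$
uniformly on bounded sets. In particular, $\hat A\succeq0$ on $\Omega$.

Suppose that $\hat A(y)v=0$ for some $y\in\Omega$. The affine function $v^T\hat A(\cdot)v$ is nonnegative on the open set $\Omega$ and vanishes at $y$, so it vanishes identically. Hence all the matrices $\hat A(y)$ with $y\in\Omega$ have the same kernel.

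Since $\hat A(s^Wy)=s^{\Lambda/2}\hat A(y)s^{\Lambda/2}$, this kernel is invariant under $s^{\Lambda/2}$. If it is nonzero, it contains a vector $v\ne0$ with $\Lambda v=av$, and then $\alpha(v)=a$. But (9), applied on the bounded sets $L_\mu$, gives $\mu^{-a}\max_{K_\mu}v^TAv\to0$. This contradiction shows that $\hat A\succ0$ on $\Omega$.

Taking determinants in (9) now gives $\kappa=\sum\alpha_i$ and $\hat p=\det\hat A$. The set $\{\hat A\succ0\}$ is a connected subset of $\{\hat p>0\}$ that contains $\Omega$, so it equals $\Omega$. The remaining claims follow from (9) and Theorem 4.2. ∎

Let $B=\{i\mid\alpha_i=0\}$, and let a subscript $B$ denote the corresponding principal block. For $z\in Q$, the matrix $A(z)=\hat A(z)$ vanishes outside this block. Also $A_B(x^*)=\hat A_B(\hat y)\succ0$. Hence $r=|B|$ is the largest rank of $A$ on $Q$.

The *analytic center* of $Q$ is the maximizer of $\det A_B$ on $Q$. *Strict complementarity* means that there is a matrix $S\succeq0$ of rank $m-r$ with $S\bullet A(x)=g(x)$ for all $x$. Define
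$$E=\big(\hat A(\hat y)^{-1}\big)_B-\hat A_B(\hat y)^{-1}.$$
By the Schur complement formula, $E\succeq0$. Moreover, $E=0$ exactly when the off-diagonal block of $\hat A(\hat y)$ vanishes.

**Corollary 4.4** *Consider a semidefinite program.*

(i) *The point $x^*$ maximizes $\ln\det A_B(z)+E\bullet A_B(z)$ on $Q$, and*
$$E\bullet A_B(x^*)=\sum_{i\notin B}(1-\alpha_i).$$
*It is the analytic center if and only if $E\bullet A_B(z)$ is constant on $Q$.*

(ii) *$E=0$ if and only if strict complementarity holds. In that case $\hat y_i=0$ whenever $0<w_i<1$.*

**Proof.** Stationarity of $\hat y$ and (7) give $\hat A(\hat y)^{-1}\bullet\hat A(y)=m+y_n-\kappa$ for all $y$. For $z\in Q$ this reads
$$\big(A_B(x^*)^{-1}+E\big)\bullet A_B(z)=m-\kappa .$$
The point $x^*$ is relatively interior to $Q$. The two optimality statements in (i) therefore follow from the first-order conditions. The formula follows by taking $z=x^*$.

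By (i), $E=0$ if and only if every $\alpha_i$ is $0$ or $1$. If a strictly complementary $S$ exists, it is supported on the block complementary to $B$ and is positive definite there. Then $A_{ii}=O(g)$ on $K$ for $i\notin B$, so $\alpha_i=1$.

Conversely, suppose that every $\alpha_i$ is $0$ or $1$. By (8), the matrices $S_t=A(x(t))^{-1}/t$ converge to a matrix $S\succeq0$ of rank $m-r$. Centrality gives $S_t\bullet A(x)=m/t+g(x)-g(x(t))$. In the limit, $S\bullet A(x)=g(x)$.

In this case, let $y'$ be the part of $\hat y$ with weights strictly between $0$ and $1$. The linear part of $\hat A$ sends $y'$ to the off-diagonal part of $\hat A(\hat y)$, which is zero. This linear part is injective because $\Omega$ contains no line. Hence $y'=0$. ∎

## 5 The Path-Following Algorithms

The iterates will lie in the neighborhoods
$$U(t)=\{x\mid\|x-x(t)\|_{x(t)}\le1/30\}.$$
By (N3) and (N1), the computable condition $\lambda_t(x)\le1/32$ implies $x\in U(t)$.

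**Algorithm 5.1** *Given $t_0>0$ and $x^0\in U(t_0)$, set $k=0$.*

REPEAT

> Choose a ratio $\rho_k\in(1,\bar\rho]$.
>
> $x^{k+1}:=T(t_k,\rho_k,x^k)$, $\quad t_{k+1}:=\rho_kt_k$, $\quad k:=k+1$.

The map $T$ and the bound $\bar\rho$ are fixed in one of three ways.

**(a) Short step.** $T(t,\rho,x)=N_{\rho t}(x)$, with $\bar\rho=1+1/(30\sqrt\nu)$.

**(b) Predictor-corrector.** $T(t,\rho,x)=N_{\rho t}\big(x-(\rho-1)tH(x)^{-1}c\big)$, with the same $\bar\rho$.

**(c) Long step.** $T(t,\rho,x)=M_{\rho t}^J(x)$. Here $\bar\rho>1$ is arbitrary, and $J$ is a fixed integer with $J\ge150\,\Gamma$, where
$$\Gamma=1+(\bar\rho-1)\sqrt\nu+\nu(\bar\rho-1-\ln\bar\rho).$$

These are the usual schemes of [15, 16], with convenient constants. With $\rho_k=\bar\rho$, variants (a) and (b) have the familiar $O(\sqrt\nu\ln(1/\epsilon))$ iteration bound. In (c), $\Gamma$ has the order of the standard bound on the number of inner steps. None of the variants shrinks its neighborhood.

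**Lemma 5.2** *In each variant, for $t>0$ and $\rho\in[1,\bar\rho]$, the map $T(t,\rho,\cdot)$ sends $U(t)$ into $U(\rho t)$. For $x,x'\in U(t)$,*
$$\|T(t,\rho,x)-T(t,\rho,x')\|_{x(\rho t)}\le\tfrac12\|x-x'\|_{x(t)} .$$

**Proof.** Put $y=x(t)$ and $y^+=x(\rho t)$, and let $x\in U(t)$. Since $U(t)$ is convex, the Lipschitz bound will follow from a bound on the derivative.

Consider (a) and (b), and put $\delta=(\rho-1)\sqrt\nu\le1/30$. By (1), $\lambda_{\rho t}(y)\le\delta$. Hence
$$
\|y-y^+\|_y\le\frac{\delta}{1-\delta}\le\frac1{29},\qquad \|\cdot\|_{y^+}\le\frac{29}{28}\|\cdot\|_y. \tag{10}
$$
The predictor $d(x)=(\rho-1)tH(x)^{-1}c$ satisfies $\|d\|_x\le1/29$ and $\|d\|_y\le1/28$. Its derivative is $h\mapsto-H^{-1}D^3F[h,d]$. In the norm $\|\cdot\|_y$, this has operator norm at most $\frac2{29}(\frac{30}{29})^2<0.08$.

In both variants, then, $N_{\rho t}$ is applied at a point whose distance from $y^+$, in the norm $\|\cdot\|_{y^+}$, is at most
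$$\tfrac{29}{28}\big(\tfrac1{30}+\tfrac1{28}+\tfrac1{29}\big)<\tfrac19 .$$
By Lemma 2.1, the image lies within $1.65/81<1/30$ of $y^+$. The derivative of $T$ has norm at most $\frac{3.3}9\cdot\frac{29}{28}\cdot1.08<\frac12$.

Consider (c). By (1), $c^T(y-x(\tau))\le\nu(1/t-1/\tau)$ for $\tau\ge t$. Therefore
$$f_{\rho t}(y)-f_{\rho t}(y^+)=\int_t^{\rho t}c^T(y-x(\tau))\,d\tau\le\nu(\rho-1-\ln\rho).$$
By (N1), $f_{\rho t}(x)-f_{\rho t}(y)\le(\rho-1)\sqrt\nu+1$. Thus $f_{\rho t}(x)-f_{\rho t}(y^+)\le\Gamma$.

Since $\omega(1/8)\ge1/144$, (N4) shows that the decrement is at most $1/8$ after at most $144\Gamma$ steps. After one more step it is at most $1/32$, and it remains so. Hence the image lies in $U(\rho t)$. By Lemma 2.2, the derivative has norm at most $(30/29)^2\,2^{-J}e^{54\Gamma}<1/2$. ∎

## 6 Convergence of the Algorithms

We first prove convergence for general definable barriers. The iterates need not approach the central path. We show that they approach another definable curve inside its neighborhood.

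**Theorem 6.1** *Suppose that $\nabla F$ is definable. Run any variant of Algorithm 5.1 with a constant ratio $\rho_k=\rho$. Then*
$$\sum_k|x^{k+1}-x^k|<\infty,$$
*and $x^k$ converges to a solution that does not depend on $t_0$ or $x^0$. If $\nabla F$ is semialgebraic, the convergence is R-linear.*

**Proof.** Put $G(t)=H(x(t))^{-1/2}$, and let $R$ be the diameter of $K_{2\nu/t_0}$. The ellipsoid $\{x(t)+G(t)u\mid|u|\le1\}$ lies in $K$ and is symmetric about $x(t)$. Hence $0\le g\le2g(x(t))\le2\nu/t$ on it. It follows that $|G(t)u|\le R|u|$ for $t\ge t_0$, and that $g(x^k)\to0$.

Define
$$
\Phi_t(u)=G(\rho t)^{-1}\big(T(t,\rho,\,x(t)+G(t)u)-x(\rho t)\big).
$$
By Lemma 5.2, $\Phi_t$ maps the ball $|u|\le1/30$ into itself with Lipschitz constant $1/2$. Let $a(t)$ be its unique fixed point, and put
$$\xi(t)=x(t)+G(t)a(t).$$
By (O1), the curves $a$ and $\xi$ are definable. They are bounded on $[t_0,\infty)$. By (O2), their total variations $V_a$ and $V_\xi$ on this interval are finite.

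Write $x^k=x(t_k)+G(t_k)u^k$, so that $u^{k+1}=\Phi_{t_k}(u^k)$. The errors $\epsilon_k=|u^k-a(t_k)|$ satisfy
$$
\epsilon_{k+1}\le\tfrac12\epsilon_k+|a(t_{k+1})-a(t_k)|. \tag{11}
$$
Summing gives $\sum\epsilon_k\le2\epsilon_0+2V_a$. Since $|x^k-\xi(t_k)|\le R\epsilon_k$, we obtain
$$
\sum_k|x^{k+1}-x^k|\le V_\xi+4R(\epsilon_0+V_a). \tag{12}
$$
Moreover, $x^k\to\lim_{t\to\infty}\xi(t)$, and the curve $\xi$ does not depend on the starting data.

In the semialgebraic case, (O3) shows that $a$ and $\xi$ differ from their limits by $O(t^{-\theta})$ for some $\theta>0$. Since $t_k=\rho^kt_0$, R-linear convergence follows from (11). ∎

By the uniform part of (O2), the right side of (12) is at most $CR$, with one constant $C$ for an entire definable family of problems. For semidefinite programs, $C$ depends only on $n$ and $m$, and on $J$ in variant (c).

To identify the limit, let $F$ be log-polynomial. Let $\hat T$ be the same variant of the algorithm applied to the model problem, and define
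$$
\hat U=\{y\mid\|y-\hat y\|_{\hat y}\le1/30\},\qquad \hat\Phi_\rho(y)=\rho^W\,\hat T(1,\rho,y).
$$
Lemma 5.2 applies to the model, and $\rho^W$ preserves local norms. Thus $\hat\Phi_\rho$ maps $\hat U$ into itself with Lipschitz constant $1/2$. Let $\hat y_\rho$ be its fixed point.

**Lemma 6.2** *Let $F$ be log-polynomial, and suppose that $t_k\to\infty$. Then the sequence $y^k=t_k^Wx^k$ is bounded, and its set $Z$ of accumulation points lies in $\hat U$. Every point of $Z$ has the form $\hat\Phi_\rho(y)$, where $y\in Z$ and $\rho$ is an accumulation point of $(\rho_k)$.*

**Proof.** By (5) and Theorem 4.2, the ellipsoids $t^WU(t)$ converge to $\hat U$. This proves the first statement.

All the steps are affinely invariant. Therefore $y^{k+1}=\rho_k^WT_k(1,\rho_k,y^k)$, where $T_k$ is the map formed with the objective $y_n$ and the barrier $F_{1/t_k}$.

Suppose that $(y^k,\rho_k)\to(y,\rho)$ along a subsequence. The map $T_k$ consists of a fixed number of steps. Each is continuous in the point, the ratio and the first two derivatives of the barrier. These derivatives converge locally uniformly on $\Omega$, and all the intermediate points of $\hat T(1,\rho,y)$ lie in $\Omega$. Hence $y^{k+1}\to\hat\Phi_\rho(y)$ along the subsequence.

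Given a point of $Z$, choose a subsequence on which $y^{k+1}$ tends to it, and refine it so that $(y^k,\rho_k)$ converges. ∎

**Theorem 6.3** *Let $F$ be log-polynomial, and run any variant of Algorithm 5.1 with $t_k\to\infty$.*

(i) *If $\rho_k\to\rho$, then $x^k\to\Pi\hat y_\rho$. This point lies in the relative interior of $Q$.*

(ii) *In variant (a), with $\delta=(\rho-1)\sqrt\nu$,*
$$|\Pi\hat y_\rho-x^*|\le20\,\delta^3\operatorname{diam}Q .$$

(iii) *Suppose that $\hat y_i=0$ whenever $0<w_i<1$. Then $x^k\to x^*$, whether or not the ratios converge. In particular, for a strictly complementary semidefinite program the iterates converge to the analytic center of the solution set.*

**Proof.** Since $x^k=t_k^{-W}y^k$ and $(y^k)$ is bounded, we have $x^k-\Pi y^k\to0$.

(i) Let $D$ be the largest distance of a point of $Z$ from $\hat y_\rho$, in the norm $\|\cdot\|_{\hat y}$. Lemma 6.2 gives $D\le D/2$. Hence $y^k\to\hat y_\rho$. The last claim follows from Theorem 4.2(ii), because $\Pi\Omega=\Pi\Sigma$.

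(ii) By (7),
$$
\hat\Phi_\rho(\hat y)=\rho^W\big(I-(\rho-1)W\big)\hat y. \tag{13}
$$
Since $\Pi W=0$, this gives $\Pi\hat\Phi_\rho(\hat y)=x^*$.

Put $y^+=\rho^{-W}\hat y$. By (10), $\|\hat y-y^+\|_{y^+}\le1.08\,\delta$. Lemma 2.1 gives $\|\hat\Phi_\rho(\hat y)-\hat y\|_{\hat y}\le2\delta^2$, and contraction gives $\|\hat y_\rho-\hat y\|_{\hat y}\le4\delta^2$.

The segment from $\hat y$ to $\hat y_\rho$ therefore lies within $1.22\,\delta$ of $y^+$ in the norm $\|\cdot\|_{y^+}$. On this segment, Lemma 2.1 bounds the derivative of $\hat\Phi_\rho$ by $5\delta$. Hence
$$
\|\hat y_\rho-\hat\Phi_\rho(\hat y)\|_{\hat y}\le20\,\delta^3. \tag{14}
$$
If $\|h\|_{\hat y}\le1$, then $x^*+\Pi h\in Q$, so $|\Pi h|\le\operatorname{diam}Q$. Applying $\Pi$ to the vector in (14) proves (ii).

(iii) The central path of the model is now the ray
$$\mathcal R=\{\Pi\hat y+sW\hat y\mid s>0\}.$$
Since $y_n>0$ on $\Omega$, this ray is the intersection of a line with $\Omega$. At each of its points, $\nabla\hat F$ is a multiple of $e_n$, and $\hat H^{-1}e_n$ is parallel to $\mathcal R$ by (1). Thus predictor steps, Newton steps and damped Newton steps all move along $\mathcal R$. The map $\rho^W$ also preserves $\mathcal R$.

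Every $\hat\Phi_\rho$ therefore maps the compact set $\mathcal R\cap\hat U$ into itself, and at least halves the distance to this set. As in (i), Lemma 6.2 gives $Z\subset\mathcal R$. Since $\Pi\mathcal R=\{x^*\}$, we conclude that $x^k\to x^*$. The statement on semidefinite programs follows from Corollary 4.4. ∎

We close by showing that the hypothesis in (i) cannot be dropped and that the exponent in (ii) is exact.

**Example 6.4** The following problem is essentially the counterexample of [10]:
$$
\text{minimize } x_3\quad\text{subject to}\quad
\begin{pmatrix}1-x_1&0&0&0\\0&x_1&x_3&x_2\\0&x_3&x_2&0\\0&x_2&0&x_3\end{pmatrix}\succeq0 .
$$
Here $Q=[0,1]\times\{0\}\times\{0\}$, and its analytic center has $x_1=1/2$.

On $K_\mu$ we have $0\le x_1\le1$, $0\le x_2\le\sqrt\mu$ and $0\le x_3\le\mu$. For $W=\operatorname{diag}(0,\frac12,1)$ and small $\mu$, the sets $\mu^{-W}K_\mu$ contain a fixed ball around $(\frac12,\frac14,\frac12)$. These are therefore the weights of Subsection 3.2. We find
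$$
p=(1-x_1)(x_1x_2x_3-x_2^3-x_3^3),\qquad \hat p=(1-y_1)\,y_2\,(y_1y_3-y_2^2).
$$
The critical point of $y_3-\ln\hat p$ in $\Omega$ is $\hat y=(3/5,\sqrt{3/10},3/2)$. So the central path ends at $x_1=3/5$.

Now run variant (a) with $\rho=1+\gamma$, and write $\hat H=\hat H(\hat y)$. By (13) and (14),
$$\hat y_\rho-\hat y=-\tfrac12\gamma^2(W^2+W)\hat y+O(\gamma^3).$$
Differentiating $\hat H(s^W\hat y)=s^{-W}\hat Hs^{-W}$ at $s=1$ gives
$$D^3\hat F(\hat y)[W\hat y]=-(W\hat H+\hat HW).$$
By (2) and (7), the derivative of the Newton map at $\hat y$ is therefore $-\gamma(\hat H^{-1}W\hat H+W)$. It follows that
$$
\Pi\hat y_\rho-x^*=\Pi\big(\hat\Phi_\rho(\hat y_\rho)-\hat\Phi_\rho(\hat y)\big)
=\tfrac12\gamma^3\,\Pi\hat H^{-1}W\hat H(W^2+W)\hat y+O(\gamma^4).
$$

Rescale the coordinates so that $\hat y=(1,1,1)$. Up to a constant,
$$\hat F=-\ln(5-3y_1)-\ln y_2-\ln(3y_1y_3-y_2^2),$$
and
$$
\hat H=\tfrac34P,\qquad P=\begin{pmatrix}6&-2&1\\-2&4&-2\\1&-2&3\end{pmatrix}.
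$$
We have $WP(W^2+W)\hat y=(0,-\frac12,\frac92)$, and the first row of $P^{-1}$ is $(\frac15,\frac1{10},0)$. Their product is $-1/20$. Returning to the original coordinates,
$$
\lim_{k\to\infty}x_1^k=\frac35-\frac{3}{200}\gamma^3+O(\gamma^4).
$$
For all small $\gamma>0$, the limit of the iterates thus differs both from the analytic center and from the end of the central path.

Finally, choose two admissible ratios with different limits, at distance $\eta>0$ from each other. Use the first ratio until the iterate is within $\eta/3$ of its limit, then do the same with the second, and keep alternating. By Theorem 6.1, every phase ends. The resulting short-step sequence stays in the neighborhoods $U(t_k)$ and reduces the objective gap geometrically, but it does not converge.

## References

[1] H. ATTOUCH, J. BOLTE AND B. F. SVAITER, *Convergence of descent methods for semi-algebraic and tame problems*, Mathematical Programming 137 (2013), pp. 91–129.

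[2] S. BASU AND A. MOHAMMAD-NEZHAD, *On the central path of semidefinite optimization: degree and worst-case convergence rate*, SIAM Journal on Applied Algebra and Geometry 6 (2022), pp. 299–318.

[3] J. BOLTE AND E. PAUWELS, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999 (2020).

[4] J. F. BONNANS AND C. C. GONZAGA, *Convergence of interior point algorithms for the monotone linear complementarity problem*, Mathematics of Operations Research 21 (1996), pp. 1–25.

[5] J. X. DA CRUZ NETO, O. P. FERREIRA AND R. D. C. MONTEIRO, *Asymptotic behavior of the central path for a special class of degenerate SDP problems*, Mathematical Programming 103 (2005), pp. 487–514.

[6] J. C. GILBERT, C. C. GONZAGA AND E. KARAS, *Examples of ill-behaved central paths in convex optimization*, Mathematical Programming 103 (2005), pp.63–94.

[7] C. C. GONZAGA AND R. A. TAPIA, *On the convergence of the Mizuno-Todd-Ye algorithm to the analytic center of the solution set*, Report CRPC-TR92292, Rice University (1992); SIAM Journal on Optimization 7 (1997), pp. 47–65.

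[8] L. M. GRAÑA DRUMMOND AND Y. PETERZIL, *The central path in smooth convex semidefinite programs*, Optimization 51 (2002), pp. 207–233.

[9] O. GÜLER, *Hyperbolic polynomials and interior point methods for convex programming*, Mathematics of Operations Research 22 (1997), pp. 350–377.

[10] M. HALICKÁ, E. DE KLERK AND C. ROOS, *On the convergence of the central path in semidefinite optimization*, SIAM Journal on Optimization 12 (2002), pp. 1090–1099.

[11] M. HALICKÁ, E. DE KLERK AND C. ROOS, *Limiting behavior of the central path in semidefinite optimization*, Optimization Methods and Software 20 (2005), pp. 99–113.

[12] Z.-Q. LUO, J. F. STURM AND S. ZHANG, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM Journal on Optimization 8 (1998), pp. 59–81.

[13] S. MIZUNO, M. J. TODD AND Y. YE, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research 18 (1993), pp. 964–981.

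[14] A. MOHAMMAD-NEZHAD, P. SAMPOURMAHANI AND T. TERLAKY, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080 (2026).

[15] Y. NESTEROV, *Lectures on Convex Optimization*, second edition, Springer (2018).

[16] Y. NESTEROV AND A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia (1994).

[17] G. SPORRE AND A. FORSGREN, *Characterization of the limit point of the central path in semidefinite programming*, Technical Report, Royal Institute of Technology, Stockholm (2002).

[18] L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press (1998).

[19] A. J. WILKIE, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, Journal of the American Mathematical Society 9 (1996), pp. 1051–1094.

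[20] J. YU, *Multitypes of convex domains*, Indiana University Mathematics Journal 41 (1992), pp. 837–849.
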